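# How Many Eigenvalues of a Random Projection PINN Are Physical? A Phase-Space Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed random projection neural networks (PI-RPNNs) have recently been used to compute the spectrum of a linearized PDE, through a shift–invert operator stabilized by a truncated singular value decomposition. If $r$ singular values survive the truncation, the method returns $r$ eigenvalues. We ask how many of them are physical, and where the others lie. We answer both questions, as the tolerance $\tau$ tends to zero, for sigmoid features, equispaced collocation, and operators $u''+qu$ with analytic $q$ on an interval. There is a sharp threshold at the index $\kappa r$. Below it, eigenvalues and eigenfunctions are accurate to a positive power of $\tau$. Above it, the eigenvalues are wrong by an explicit factor, and no retained network approximates the true eigenfunctions. The fraction $\kappa$ is given by elliptic integrals and depends only on the bound for the internal weights. It lies strictly between $2/\pi$, the classical value for polynomial spectral methods, and $1$. The results require only $N\gg r$ neurons and $M\gg r^2$ collocation points.

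· Stability analysis · Random projection neural networks · Spurious eigenvalues · Weyl law · Potential theory

· 65L15 · 65F22 · 34L20 · 30C85

## 1 Introduction

Physics-informed neural networks (PINNs) [1] discretize a differential equation by asking a network to satisfy it at collocation points. In a PI-RPNN the single hidden layer is drawn at random and frozen, so the network is linear in its unknowns [2,3]. Fabiani, Kavousanakis, Siettos and Kevrekidis [4] recently used this structure for the linear stability analysis of steady states. They show that reconstructing the Jacobian from the ill-conditioned collocation matrix creates a cluster of spurious eigenvalues near zero. They remove the cluster with a weight-space shift–invert operator, built from a singular value decomposition (SVD) truncated at a tolerance $\tau$.

If $r$ singular values survive, this operator returns $r$ eigenvalues, and the experiments in [4] show that the leading ones are accurate. *How many of the $r$ are physical, and where are the others?* The answer determines how far into the spectrum an Arnoldi iteration can be trusted, and which parameters must change in order to go further.

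For classical discretizations such questions have well-known answers. Polynomial spectral methods capture a fraction $2/\pi$ of their eigenvalues [5,6], while for finite elements of fixed degree the reliable fraction tends to zero [7]. Conformal maps improve on $2/\pi$ [8,9], and Toeplitz symbols describe the full spectrum of spline discretizations [10]. All these analyses start from an explicit trial space. Here the trial space is selected by the SVD of a random, exponentially ill-conditioned matrix.

We show that this space has a deterministic description. Near a point $x$, it contains the oscillations of frequency below $b(x)\log(1/\tau)$ and no others. The function $b$ is the field strength on the interval in a condenser whose other plate is the set of poles of the sigmoids. An eigenfunction is computed correctly when its frequency lies below the *minimum* of this bandwidth, whereas $r$ is governed by its *mean*. The physical fraction is therefore
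$$\kappa=\frac{\min b}{\operatorname{mean} b}.$$
Theorem 4 proves this, and also gives the limiting law of the spurious eigenvalues.

The closest results for random features are the following. The theory in [4] concerns regularity of the untruncated pencil and upper bounds on singular values. Ming and Yu [11] prove convergence rates for each fixed eigenvalue, using Fourier features in a Galerkin method without truncation. Approximation, sampling and conditioning are studied further in [12–14], and rectangular eigenvalue discretizations in [15]. To our knowledge, none of these works locates the index at which accuracy ends or describes the spectrum beyond it.

Several of our tools have precedents. Potential theory was applied to Gaussian radial bases in [16], and truncated SVD approximation in redundant systems is analyzed in [17]. The role of condenser capacity in the effective dimension of analytic function classes is classical [18,19]. We also borrow the small-ball method [20], the harmonic Ritz viewpoint [21], and the coherent-state trace formula [22].

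Section 2 introduces the network and the bandwidth $b$. Section 3 describes the method and states the results, Section 4 specializes them to two benchmarks, and Section 5 concludes. Complete proofs are in Appendices A–D.

### Notation

We put $I=[-1,1]$ and $L=\log(1/\tau)$. The norms $\|\cdot\|$ and $\|\cdot\|_\infty$ are those of $L^2(I)$ and $C(I)$, and $|\cdot|$ is Euclidean. We write
$$X\preceq X'\quad\text{if}\quad X\le e^{o(L)}X'\quad\text{as }\tau\to0 .$$
The $o(L)$ term and the constants $c,C>0$ are deterministic and depend only on fixed parameters.

| Symbol | Description |
|---|---|
| $M,\ N,\ r$ | Numbers of collocation points, neurons, retained singular values |
| $a$ | Bound for the internal weights |
| $(\lambda_j,\phi_j)$, $(\hat\lambda_j,\hat\phi_j)$ | True and computed eigenpairs |
| $\mathrm K(k),\ \mathrm E(k)$ | Complete elliptic integrals of modulus $k$, with $k'=\sqrt{1-k^2}$ |

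## 2 Preliminaries on Random Projection Networks and Their Poles

As in [4], we consider
$$u_{\mathbf w}(x)=\sum_{j=1}^N w_j\,\psi\big(\alpha_j(x-c_j)\big),\qquad \psi(t)=\frac1{1+e^{-t}} . \tag{1}$$
The pairs $(\alpha_j,c_j)$ are independent and uniform on $\mathcal H=[-a,a]\times I$. An interval of length $\ell$ with weight bound $\alpha_U$ corresponds to $a=\alpha_U\ell/2$.

The poles of the admissible features fill two half-strips. The features are therefore holomorphic, and locally uniformly bounded, on
$$D=\mathbb C\setminus\{z:\ |\Re z|\le1,\ |\Im z|\ge\pi/a\}.$$
Let $h$ be the bounded continuous function on $\overline D$ that is harmonic in $D\setminus I$, with $h=0$ on $I$ and $h=1$ on $\partial D$. For $0<s<1$, set
$$D_s=\{h<s\},\qquad H(s)=\sup_{D_s}|\Im z|,\qquad \|f\|_s=\sup_{D_s}|f| .$$
Whenever $\|f\|_s$ appears, $f$ is holomorphic near $\overline{D_s}$. Finally, define
$$b(x)=\partial_yh(x+i0),\qquad \varrho=\frac1\pi\int_Ib,\qquad \kappa=\frac{2b(0)}{\int_I b}. \tag{2}$$

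**Proposition 1 (The local bandwidth).** *Let $k\in(0,1)$ and $v_1>0$ solve*
$$\frac{\mathrm K(k')-\mathrm E(k')}{\mathrm E(k)}=\frac a\pi,\qquad \int_0^{v_1}\sqrt{\frac{1+k^2t^2}{1+t^2}}\,dt=\frac{a\,\mathrm E(k)}\pi, \tag{3}$$
*and let $m=v_1/\sqrt{1+v_1^2}$.*

*(a) The function $b$ is even and positive, and increases strictly to $\infty$ on $[0,1)$. Moreover,*
$$\varrho=\frac{2\,\mathrm K(m)}{\pi\,\mathrm K(m')},\qquad \kappa=\frac{a\,\mathrm E(k)}{\pi\, m\,\mathrm K(m)} . \tag{4}$$

*(b) We have $2/\pi<\kappa<1$. As $a\to0$, $\kappa\to2/\pi$. As $a\to\infty$, $\kappa=1-O(1/a)$ and $\varrho\sim2a/\pi^2$.*

*(c) Each $D_s$ is a Jordan domain with analytic boundary. With each point $z$, it contains the segments $[0,\Re z]$ and $[\Re z,z]$. As $s\to0$,*
$$|y|=s/b(x)+o(s)\quad\text{uniformly for }x+iy\in\partial D_s,$$
*where $1/b:=0$ outside $(-1,1)$. In particular, $H(s)/s\to1/b(0)$.*

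The proof, by two Schwarz–Christoffel maps, is in Appendix A.

## 3 Methods and Main Results

### 3.1 Problem setting

Let $\mathcal Lu=u''+qu$ be the linearization of a scalar reaction–diffusion equation at a steady state. Let $\mathcal Bu$ be a fixed nonzero multiple of $(u(-1),u(1))$ or of $(u'(-1),u'(1))$. Under the condition $\mathcal Bu=0$, the operator $\mathcal L$ has simple eigenvalues $\lambda_j$ and real orthonormal eigenfunctions $\phi_j$.

Take $M$ equispaced points in $I$, including the endpoints. Let $Sf\in\mathbb C^M$ list the interior values of $f$, with zeros in the two boundary positions. Let $E_{\rm bc}:\mathbb C^2\to\mathbb C^M$ fill those two positions. For a shift $\sigma$, set
$$\mathcal Au=S(\mathcal L-\sigma)u+E_{\rm bc}\mathcal Bu .$$
The matrices of [4] are given by $\mathbf A_\sigma\mathbf w=\mathcal Au_{\mathbf w}$ and $\widetilde{\mathbf B}_\Psi\mathbf w=Su_{\mathbf w}$. Let $\mathbf U\mathbf\Sigma\mathbf V^\top$ be the SVD of $\mathbf A_\sigma$ with the singular values below $\tau$ removed, and let $r$ be its rank. The shift–invert operator is
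$$\mathcal T_\sigma=\mathbf V\mathbf\Sigma^{-1}\mathbf U^\top\widetilde{\mathbf B}_\Psi . \tag{5}$$

Its restriction to $\operatorname{ran}\mathbf V$ has $r$ eigenvalues $\hat\theta_j$. The *computed eigenvalues* are $\hat\lambda_j=\sigma+1/\hat\theta_j\in\mathbb C\cup\{\infty\}$, and an eigenvector $\mathbf w$ gives the *computed eigenfunction* $\hat\phi_j=u_{\mathbf w}$. Both $\lambda_j$ and $\hat\lambda_j$ are numbered by increasing distance from $\sigma$.

We work in exact arithmetic and assume the following.

1. The bound $a>0$ is fixed, and $q$ is a fixed real-valued analytic function on $I$.
2. The shift $\sigma$ is real and fixed, and the distances $|\lambda_j-\sigma|$ are positive and distinct.
3. As $\tau\to0$, we have $N/L\to\infty$, $\;M/L^2\to\infty$, and $\log(MN)=o(L)$.

Let $s_q\in(0,1]$ be the supremum of the $s$ for which $q$ extends holomorphically to $D_s$.

For small $\tau$, **all statements below hold on one event of probability at least $1-\tau$**, and all limits are uniform on that event.

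### 3.2 The space retained by the truncation

Define the complex function spaces
$$\mathcal V=\{u_{\mathbf w}:\mathbf w\in\operatorname{ran}\mathbf V\},\qquad W=(\mathcal L-\sigma)\{u\in\mathcal V:\mathcal Bu=0\},$$
and let $\Pi$ be the $L^2$-orthogonal projector onto $W$. These spaces obey the two basic inequalities of polynomial approximation, with $D_s$ in place of the Bernstein ellipses.

**Proposition 2 (Matching growth and approximation bounds).**

*(a) For $u\in\mathcal V$, we have $|u(z)|\preceq\tau^{-h(z)}\|u\|$, uniformly on compact subsets of $D$.*

*(b) We have $\dim W=r-2$. For fixed $0<s<s_q$ and all $f$, $\;\|f-\Pi f\|\preceq\tau^s\|f\|_s$.*

*Sketch of the proof.* Part (a) follows from the maximum principle. For (b), a discarded left singular vector defines a functional that is small on the sampled features. A Remez inequality makes it small on all admissible features. Möbius inversion then isolates one pair of poles of the sigmoid, which shows that the Cauchy transform of the functional is small on $\partial D$. The full proof is in Appendix B.

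### 3.3 Reduction to a self-adjoint problem

The boundary rows and the equispaced sampling both break the symmetry of the problem, but their effect is small. Let $G=(\mathcal L-\sigma)^{-1}$, with homogeneous boundary conditions, and let $\mathcal K=\Pi G|_W$. The operator $\mathcal K$ is self-adjoint.

**Proposition 3 (Self-adjoint model).** *We have $\|(1-\Pi)G\|\le CL^{-2}$. The restriction of $\mathcal T_\sigma$ to $\operatorname{ran}\mathbf V$ is similar to an operator $\widetilde T$ on $W\oplus\mathbb C^2$ with*
$$\|\widetilde T-\mathcal K\oplus0\|\le C/M .$$

The proof is in Appendix C. Typical eigenvalues of $\mathcal K$ have size $L^{-2}$, so the perturbation is negligible when $M\gg L^2$.

### 3.4 The physical and the spurious spectrum

For $\xi>0$, define
$$n(\xi)=\frac1\pi\int_I\min\{\xi,b(x)\}\,dx,\qquad \gamma(\xi)=\sup_{0<s<s_q}\big(s-\xi H(s)\big). \tag{6}$$
By Proposition 1, $n$ is an increasing bijection from $(0,\infty)$ onto $(0,\varrho)$. It equals the true Weyl density $2\xi/\pi$ exactly when $\xi\le b(0)$, and $n(b(0))=\kappa\varrho$. Also, $\gamma(\xi)>0$ for $\xi<b(0)$.

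**Theorem 4 (Sharp threshold and Weyl law).** *Under Assumptions 1–3, $r/L\to\varrho$, and the following hold.*

*(i) Physical eigenvalues. Fix $0<\xi<b(0)$. For all $j\le2\xi L/\pi$, the eigenvalue $\hat\lambda_j$ is real and simple. With $\hat\phi_j$ suitably scaled,*
$$|\hat\lambda_j-\lambda_j|+\|\hat\phi_j-\phi_j\|_\infty\preceq\tau^{\gamma(\xi)} .$$
*For every $\epsilon>0$, a suitable $\xi$ covers all $j\le(\kappa-\epsilon)r$.*

*(ii) Weyl law. If $j/L\to n(\xi)$ for some $\xi>0$, then*
$$\frac{\hat\lambda_j}{L^2}\to-\xi^2,\qquad \frac{\hat\lambda_j}{\lambda_j}\to\left(\frac{2\xi}{\pi\,n(\xi)}\right)^2 .$$
*The second limit equals $1$ if $\lim j/r\le\kappa$, and exceeds $1$ if $\lim j/r>\kappa$.*

*(iii) Missing eigenfunctions. If $0<x_1<1$ and $\liminf \pi j/(2L)>b(x_1)$, then*
$$\liminf\ \operatorname{dist}_{L^2}(\phi_j,\mathcal V)^2\ge x_1 .$$
*Hence no computed eigenfunction, of any index, approximates a $\phi_j$ with $j\ge(\kappa+\epsilon)r$.*

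*(iv) Stability. Suppose that no $\lambda_j$ is zero. For a suitable $c>0$, the number of computed eigenvalues with $\Re\hat\lambda_j\ge0$ and $|\hat\lambda_j-\sigma|\le cM$ equals the number of positive $\lambda_j$.*

*Sketch of the proof.* By Proposition 2(b), $W$ almost contains each Gaussian wave packet with position $x$ and frequency $L\xi$, provided $|\xi|<b(x)$. By Proposition 2(a), its dimension leaves room for only $o(L)$ other directions. On such a packet $L^2G$ acts as $-\xi^{-2}$, which gives (ii). Below the threshold, the true eigenfunctions span an almost invariant subspace, which gives (i). Part (iii) follows from a contour deformation, and (iv) from Proposition 3. The full proof is in Appendix D.

**Remark.** The number of physical eigenvalues is $(2b(0)/\pi+o(1))\log(1/\tau)$. To leading order it is independent of $q$, the boundary conditions, the shift, $M$ and $N$. Within Assumption 3, only a smaller tolerance or steeper sigmoids increase it. The condition $N/L\to\infty$ is nearly minimal, since $r\le N$.

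## 4 Consequences for Two Case Studies

We apply the theorem to two benchmarks of [4], taking $a$ from the sampling rule of that paper. The table evaluates the limit formulas (4). It does not report simulations, and the sizes used in [4] are too small for the last two columns to be more than indicative.

| $a$ | $\varrho$ | $\kappa$ | $\varrho L$ at $\tau=10^{-8}$ | $\kappa\varrho L$ at $\tau=10^{-8}$ |
|---|---|---|---|---|
| 1 | 0.44 | 0.66 | 8 | 5 |
| 7 (Bratu) | 1.66 | 0.86 | 31 | 26 |
| 22 (Allen–Cahn) | 4.70 | 0.95 | 87 | 82 |

### 4.1 Case study 1: Liouville–Bratu–Gelfand

The Dirichlet solutions of $u''+pe^u=0$ on $[0,1]$ are indexed by the roots of $\cosh\vartheta=4\vartheta/\sqrt{2p}$. After rescaling to $I$, the linearization has $q(x)=2\vartheta^2\operatorname{sech}^2(\vartheta x)$. If $2\vartheta\le a$, the poles of $q$ lie outside $D$, so $s_q=1$. For $a=7$ this includes both solutions at $p=3$. Letting $\xi\to0$ in Theorem 4(i) shows that each fixed eigenpair is then computed with error at most $\tau^{1-o(1)}$.

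### 4.2 Case study 2: Allen–Cahn

After division by the interface parameter $\varepsilon$, the linearization at a steady state $u^*$ has $q=(1-3u^{*2})/\varepsilon^2$ and Neumann conditions. For $a=22$, about five percent of the computed spectrum is spurious in the limit. At a nondegenerate steady state, Theorem 4(iv) shows that these eigenvalues add no unstable mode within distance $cM$ of the shift.

## 5 Conclusion

The shift–invert formulation removes the spurious cluster near zero, but a fraction $1-\kappa$ of its spectrum is still spurious. The reason is that the truncated SVD retains more resolution near the boundary than at the center, while the true eigenfunctions oscillate uniformly. The loss is always smaller than for polynomials, and it vanishes as the sigmoids become steep.

The analysis covers scalar one-dimensional problems with a fixed sampling distribution. Systems, higher dimensions, and grids with $M$ proportional to $r$ remain open. The threshold $\kappa$ is sharp, but we do not claim that the accuracy exponent $\gamma$ is.

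# Appendix

## A Proof of Proposition 1

By Legendre's relation, the left side of the first equation in (3) has derivative $-\pi/(2k\mathrm E(k)^2)$. It decreases from $\infty$ to $0$, so $k$ and $v_1$ exist and are unique. On the first quadrant, define
$$z(v)=\frac\pi{a\mathrm E(k)}\int_0^v\sqrt{\frac{1+k^2t^2}{1+t^2}}\,dt,\qquad \Phi(v)=\frac1{m'\mathrm K(m')}\int_0^v\frac{dt}{\sqrt{(v_1^2-t^2)(1+t^2)}} .$$
Both are Schwarz–Christoffel maps in the variable $v^2$. We have $z(v_1)=1$ and $z(i)=i\pi/a$. Also $z(i/k)=1+i\pi/a$, because
$$\int_1^{1/k}\sqrt{\frac{1-k^2t^2}{t^2-1}}\,dt=\mathrm K(k')-\mathrm E(k') .$$
Hence $z$ maps the quadrant onto the part of $D$ in the first quadrant.

The map $\Phi$ sends the quadrant onto a rectangle whose corners are the images of $0,v_1,\infty,i$. The substitutions $t=v_1\cos\vartheta$ and $t=i\cos\vartheta$ give width $\mathrm K(m)/\mathrm K(m')$ and height $1$. In the $z$-plane, the bottom corresponds to $[0,1]$, the top to $\partial D$, and the vertical sides to parts of the axes. By reflection, $h=\Im\Phi$.

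**(a)** It follows that $\int_0^1b=\mathrm K(m)/\mathrm K(m')$, and that on $[0,1)$ the function $b$ equals
$$\frac{d\Phi}{dz}=\frac{a\mathrm E(k)}{\pi m'\mathrm K(m')}\big[(v_1^2-v^2)(1+k^2v^2)\big]^{-1/2}. \tag{A.1}$$
Since $m'v_1=m$, this gives (4).

The segments $[0,1]$ and $[i\pi/a,1+i\pi/a]$ have equal length. Substituting $t^2=p$ and $t^2=1+p$ in their length integrals gives
$$\int_0^{v_1^2}\sqrt{\frac{1+k^2p}{p(1+p)}}\,dp=\int_0^{k^{-2}-1}\sqrt{\frac{1-k^2(1+p)}{p(1+p)}}\,dp .$$
The left integrand is the larger one, so $kv_1<1$. The bracket in (A.1) therefore decreases strictly to zero on $[0,v_1]$.

**(b)** Part (a) gives $\kappa<1$. With $g(t)=(1+v_1^2t^2)^{-1/2}$, formula (4) reads
$$\kappa=\frac{\int_0^1g(t)\sqrt{1+k^2v_1^2t^2}\,dt}{\int_0^1g(t)(1-t^2)^{-1/2}\,dt}.$$
Since $g$ decreases, Chebyshev's integral inequality bounds the denominator by $\frac\pi2\int_0^1g$. Thus $\kappa>2/\pi$.

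From (3) and $kv_1<1$ we get
$$\operatorname{arsinh}v_1\le a\mathrm E(k)/\pi\le\operatorname{arsinh}v_1+\tfrac14 .$$
As $a\to0$, this forces $v_1\to0$, so $\kappa\to2/\pi$. As $a\to\infty$, we have $k\to0$, $v_1$ grows exponentially in $a$, and $m\mathrm K(m)=\operatorname{arsinh}v_1+O(1)$. The remaining limits follow from (4).

**(c)** By reflection, $e^{-i\Phi/\varrho}$ maps $D\setminus I$ conformally onto an annulus, and $\partial D_s$ onto a circle. In the open quadrant, the two factors in the bracket of (A.1) have arguments in $(-\pi,0)$ and $(0,\pi)$. Hence $\partial_yh=\Re(d\Phi/dz)>0$ there. Also, $h$ increases along $(1,\infty)$. This proves the claim about segments.

Finally, $z$ is a holomorphic function of $\Phi$ near the closed bottom side of the rectangle. Indeed, $\Phi-\Phi(v_1)$ is a locally invertible holomorphic function of $\sqrt{v_1-v}$. At $\Phi=t+is$, Taylor's formula gives $z=x+is/b(x)+O(s^2)$ uniformly, where $x\in[0,1]$ corresponds to $\Phi=t$. As $1/b$ is uniformly continuous, (c) follows. ∎

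## B Proof of Proposition 2

Let $Y=\operatorname{ran}\mathbf U=\mathcal A\mathcal V$, let $P$ be the orthogonal projector onto $Y$, and put $\Delta=2/(M-1)$. Throughout, $\tau$ is small. Fixed powers of $L$, $M$ and $N$ are $\preceq1$.

**Lemma 5 (Sampling).** *Fix $0<s<1$ and put $[f]=\|f\|+\tau^3\|f\|_s$. Then*
$$\|f\|_{C^2(I)}\le CL^6[f],\qquad \big|\Delta\langle Sf,Sg\rangle-\langle f,g\rangle\big|\le C\frac{L^2}M[f][g], \tag{B.1}$$
$$\sqrt\Delta\,|Sf|\le2[f],\qquad \|f\|\le2\sqrt\Delta\,|Sf|+\tau^3\|f\|_s . \tag{B.2}$$

*Proof.* The domain $D_s$ contains a Bernstein ellipse. Truncating the Chebyshev series of $f$ therefore gives a polynomial $p$ of degree $O(L)$ with $\|f-p\|_{C^3(I)}\le\tau^3\|f\|_s$. The $L^2$ Markov inequality $\|p'\|\le C(\deg p)^2\|p\|$ yields $\|f^{(l)}\|\le CL^{2l}[f]$ for $l\le3$. This implies the first bound.

The error of the interior Riemann sum of a function $F$ is at most $C\Delta(\|F\|_{L^1}+\|F'\|_{L^1})$. Taking $F=f\bar g$ gives the second bound. Taking $g=f$ and using $L^2/M\to0$ gives (B.2). ∎

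The next lemma uses two published results.

* **Net theorem** [23]. Consider a class of sets of VC dimension at most $v$, and at least $\max\{\frac4\delta\log_2\frac2\tau,\frac{8v}\delta\log_2\frac{13}\delta\}$ independent samples. With probability at least $1-\tau$, every set in the class of probability greater than $\delta$ contains a sample. The positivity sets of a $v$-dimensional space of real polynomials form such a class.
* **Remez inequality** [24]. Let $p$ be a polynomial of degree at most $d$ on a planar convex body. If $|p|\le1$ outside a subset of relative area at most $\delta<1$, then $|p|\le T_d\big(\frac{1+\sqrt\delta}{1-\sqrt\delta}\big)$ on the whole body. Here $T_d$ is the Chebyshev polynomial.

**Lemma 6 (Discarded directions).** *With probability at least $1-\tau$, for each fixed $0<s<1$ and all $u$,*
$$|(1-P)\mathcal Au|\preceq\tau^s\|u\|_s .$$

*Proof.* Since $P$ is real, it suffices to bound $\ell(u)=\mathbf y^\top\mathcal Au$ uniformly over real unit vectors $\mathbf y\perp Y$. We have $|\ell(u)|\le C\sqrt M\|u\|_{C^2(I)}$. Put
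$$F(\alpha,c)=\ell\big(\psi(\alpha(\cdot-c))\big).$$
Since $|\mathbf A_\sigma^\top\mathbf y|\le\tau$, we have $|F(\alpha_j,c_j)|\le\tau$ for every $j$.

*Step 1: From the sampled features to all features.* The function $\psi(\alpha(x-c))$ is analytic on the box $\mathcal H\times I$. It is therefore within $\tau^2$, in the $C^4$ norm, of a polynomial of degree $d=O(L)$ in each variable. Let $\mathcal P$ be the span of the $d+1$ coefficients of that polynomial with respect to $x$. This is a deterministic space of polynomials in $(\alpha,c)$ of degree at most $2d$. Applying $\ell$ gives $p\in\mathcal P$ with $\|F-p\|_{C^2(\mathcal H)}\le\tau$.

Take $\delta=\sqrt{L/N}$, which tends to zero. The net theorem applies to the positivity sets of $\mathcal P+\mathbb R$, with $v=d+2$. Its event is the only probabilistic input of the paper.

The sets $\{\pm p>2\tau\}$ contain no sample, so on this event each has relative area at most $\delta$. The Remez inequality gives $\sup_{\mathcal H}|p|\preceq\tau$. Markov's inequality for derivatives then gives
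$$\|F\|_{C^2(\mathcal H)}\preceq\tau .$$

*Step 2: From sigmoids to Cauchy kernels.* Put $\psi_1(t)=2t/(t^2+\pi^2)$, and let $\mu$ be the Möbius function. The partial fraction expansion of $\psi$ and its Möbius inverse are
$$\psi(t)-\tfrac12=\sum_{l\ge1\ \rm odd}\frac1l\,\psi_1(t/l),\qquad \psi_1(t)=\sum_{l\ge1\ \rm odd}\frac{\mu(l)}l\Big(\psi(t/l)-\tfrac12\Big).$$
The terms are $O(l^{-2})$, and those of the double series used in the inversion are $O((ll')^{-2})$, locally uniformly in $|\Im t|<\pi$. We may thus rearrange and differentiate termwise. Hence
$$R(\alpha,c):=\ell\big(\psi_1(\alpha(\cdot-c))\big)=\sum_{l\ \rm odd}\frac{\mu(l)}l\big(F(\alpha/l,c)-F(0,c)\big).$$
By Step 1, $|R|+|\partial_cR|\preceq|\alpha|\tau$ and $|\partial_\alpha R|\preceq\tau$ on $\mathcal H$.

The Cauchy transform $\mathcal C(\zeta)=\ell\big((\zeta-\cdot)^{-1}\big)$ is holomorphic off $I$ and vanishes at infinity. As $\ell$ is real,
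$$\Re\,\mathcal C(c+iy)=-\frac\pi{2y}R(\pi/y,c)\qquad(c\in I,\ y\ge\pi/a).$$
Therefore $|\mathcal C'|=|\nabla\Re\,\mathcal C|\preceq\tau y^{-2}$ on the upper half-strip. Integrating from $c+i\infty$ and using conjugation symmetry gives $|\mathcal C|\preceq\tau$ on $\partial D$.

*Step 3: Propagation.* For fixed $0<s'<s$, we have $|\mathcal C|\preceq1$ on $\partial D_{s'}$. Apply the maximum principle to
$$\log|\mathcal C|+L\,\frac{h-s'}{1-s'}\quad\text{on } D\setminus\overline{D_{s'}} .$$
Since $s'$ is arbitrarily small, we get $|\mathcal C|\preceq\tau^s$ on $\partial D_s$. The formula $\ell(u)=\frac1{2\pi i}\oint_{\partial D_s}\mathcal C(\zeta)u(\zeta)\,d\zeta$ completes the proof. ∎

**Proof of Proposition 2(a).** For $u=u_{\mathbf w}$ with $\mathbf w\in\operatorname{ran}\mathbf V$, we have $|\mathbf w|\le\tau^{-1}|\mathcal Au|$. The features are locally uniformly bounded in $D$, so
$$\|u\|_s\preceq\tau^{-1}|\mathcal Au|\quad(s<1),\qquad \|(\mathcal L-\sigma)u\|_s\preceq\tau^{-1}|\mathcal Au|\quad(s<s_q). \tag{B.3}$$
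As $\sigma$ is not an eigenvalue, $\|u\|_\infty\le C(\|(\mathcal L-\sigma)u\|+|\mathcal Bu|)$. By (B.2) and (B.3), this is at most $C|\mathcal Au|$. Conversely, (B.1) and (B.3) give $|\mathcal Au|\preceq\|u\|+\tau^2|\mathcal Au|$. Thus
$$\|u\|_\infty\le C|\mathcal Au|\preceq\|u\|\qquad(u\in\mathcal V). \tag{B.4}$$
Apply the maximum principle to $\log|u|-Lh/s$ on $D_s\setminus I$. It gives $|u|\preceq\tau^{-h/s}\|u\|$, and $s$ is arbitrarily close to $1$. ∎

**Proof of Proposition 2(b).** Fix $s<s_q$. For $\mathbf g\in\mathbb C^2$, the solution of $(\mathcal L-\sigma)u=0$, $\mathcal Bu=\mathbf g$ satisfies $\|u\|_s\le C|\mathbf g|$ and $\mathcal Au=E_{\rm bc}\mathbf g$. Lemma 6 gives
$$|(1-P)E_{\rm bc}\mathbf g|\preceq\tau^s|\mathbf g| .$$
Hence $PE_{\rm bc}$ is nearly isometric, and $Y_1=PE_{\rm bc}\mathbb C^2$ has dimension two.

The complement $Y_0=Y\ominus Y_1$ consists of the vectors in $Y$ whose boundary entries vanish. So $S:W\to Y_0$ is a bijection, and $\dim W=r-2$. Let $P_0,P_1$ be the orthogonal projectors onto $Y_0,Y_1$. Since $Sf\perp E_{\rm bc}\mathbb C^2$ for every $f$,
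$$|P_1Sf|\preceq\tau^s|Sf| . \tag{B.5}$$
For $f\in W$, we have $Gf\in\mathcal V$ and $\mathcal AGf=Sf$. Then (B.2) and (B.3) give
$$\tfrac13\|f\|\le\sqrt\Delta\,|Sf|\le3\|f\|,\qquad \|f\|_s\preceq\tau^{-1}\|f\|\qquad(f\in W). \tag{B.6}$$

Now let $f$ be any function holomorphic near $\overline{D_s}$. Variation of constants gives $\|Gf\|_s\le C\|f\|_s$. Lemma 6 applied to $Gf$, together with (B.5), yields $|(1-P_0)Sf|\preceq\tau^s\|f\|_s$. Choose $g\in W$ with $Sg=P_0Sf$. By (B.6), $\|g\|_s\preceq\tau^{-1}\|f\|_s$. Applying (B.2) to $f-g$ gives $\|f-g\|\preceq\tau^s\|f\|_s$. ∎

## C Proof of Proposition 3

*Step 1: The true eigenfunctions.* Put $\theta_j=1/(\lambda_j-\sigma)$. By the min–max principle, $\lambda_j=-(\pi j/2)^2+O(1)$ in the Dirichlet case. The same holds with $j-1$ for $j$ in the Neumann case. With Assumption 2, this gives
$$|\theta_j|\sim(\pi j/2)^{-2},\qquad |\theta_j|-|\theta_{j+1}|\ge cj^{-3}. \tag{C.1}$$
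For large $j$, put $\omega_j=\sqrt{-\lambda_j}=\pi j/2+O(1)$. Then
$$\phi_j(z)=A_j\cos(\omega_jz+\vartheta_j)-\int_0^z\frac{\sin\omega_j(z-t)}{\omega_j}\,q(t)\phi_j(t)\,dt$$
with $A_j>0$ and $\vartheta_j$ real. On $I$, Gronwall's inequality and $\|\phi_j\|=1$ give $A_j=1+O(1/j)$ and
$$\phi_j(x)=\cos(\omega_jx+\vartheta_j)+O(1/j). \tag{C.2}$$
Along the paths of Proposition 1(c), $|\Im t|$ is nondecreasing. Gronwall's inequality for $e^{-\omega_j|\Im t|}|\phi_j(t)|$ therefore gives $\|\phi_j\|_s\le Ce^{\pi jH(s)/2}$ for $s<s_q$. By Proposition 2(b), for $\xi<b(0)$,
$$\|\phi_j-\Pi\phi_j\|\preceq\tau^{\gamma(\xi)}\qquad(j\le2\xi L/\pi). \tag{C.3}$$
Split the spectral expansion of $G$ at $j=b(0)L/\pi$. Using (C.3) below that index and (C.1) above it, we obtain $\|(1-\Pi)G\|\le CL^{-2}$.

*Step 2: The boundary rows.* Through $\mathbf A_\sigma$, the restriction of $\mathcal T_\sigma$ is similar to the operator $T$ on $Y$ defined by $T\mathcal Au=PSu$ for $u\in\mathcal V$. Define
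$$Z:W\oplus Y_1\to Y,\qquad Z(f,\mathbf y_1)=Sf+M^{-1}\mathbf y_1,\qquad \widetilde T=Z^{-1}TZ,$$
and identify $Y_1$ isometrically with $\mathbb C^2$.

By (B.4), $|Su|\le C\sqrt M|\mathcal Au|$ on $\mathcal V$. With (B.6), the upper right block of $\widetilde T$ therefore has norm at most $C/M$. By (B.5), the second block row has norm $\preceq\tau^s$ for every $s<s_q$. The upper left block $\widehat{\mathcal K}$ satisfies $S\widehat{\mathcal K}f=P_0SGf$.

*Step 3: The quadrature error.* For $f\in W$, put $e=(1-\Pi)Gf$ and $g=(\widehat{\mathcal K}-\mathcal K)f\in W$. Then
$$\langle Sg,Sg\rangle=\langle Se,Sg\rangle,\qquad\langle e,g\rangle=0 .$$
By (B.6), $[g]\le2\|g\|$ and $\|e\|_s\preceq\tau^{-1}\|f\|$. So (B.1) and (B.6) give
$$\|(\widehat{\mathcal K}-\mathcal K)f\|\le C\frac{L^2}M\Big(\|(1-\Pi)Gf\|+\tau\|f\|\Big). \tag{C.4}$$
By Step 1, the right side is at most $C\|f\|/M$. ∎

## D Proof of Theorem 4

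### D.1 The physical eigenvalues

Put $f_j=\Pi\phi_j$, so that $(G-\theta_j)f_j=-(G-\theta_j)(1-\Pi)\phi_j$. Apply $\Pi$ and $1-\Pi$ to this identity. Then (C.3), (C.4) and the bound on the second block row give, for every $\xi<b(0)$,
$$\|(\widetilde T-\theta_j)f_j\|\preceq\tau^{\gamma(\xi)}\qquad(j\le2\xi L/\pi). \tag{D.1}$$

Fix $\xi<\xi_1<\xi_2<b(0)$, and let $J=\lfloor2\xi_2L/\pi\rfloor$. By (C.3), the vectors $f_1,\dots,f_J$ are orthonormal up to $O(\tau^c)$. Orthonormalize them and complete to an orthonormal basis. By (D.1) with $\xi_2$ in place of $\xi$,
$$\widetilde T=T_0+O(\tau^c),\qquad T_0=\begin{pmatrix}\operatorname{diag}(\theta_1,\dots,\theta_J)&X\\0&T'\end{pmatrix},\qquad\|X\|\le C .$$
A function in $W$ that is orthogonal to $f_1,\dots,f_J$ is orthogonal to $\phi_1,\dots,\phi_J$. Hence
$$\|T'\|\le|\theta_{J+1}|+C/M=(1+o(1))(\xi_2L)^{-2}.$$

Consider the region
$$|z|\ge(\xi_1L)^{-2},\qquad \min_{i\le J}|z-\theta_i|\ge L^{-4}.$$
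There the resolvent of $T_0$ is $O(L^6)$. By a Neumann series, so is the resolvent of every operator on the segment from $T_0$ to $\widetilde T$.

For $j\le2\xi L/\pi$, the circle $|z-\theta_j|=L^{-4}$ lies in this region, by (C.1). It encloses exactly one eigenvalue of $T_0$, and hence exactly one of $\widetilde T$. Every eigenvalue not enclosed by these circles has smaller modulus than those that are. The enclosed eigenvalue is therefore $\hat\theta_j$. It is real because $\mathcal T_\sigma$ is real.

The function $(z-\hat\theta_j)(z-\widetilde T)^{-1}$ is holomorphic inside the circle and $O(L^2)$ on it. The maximum principle at $z=\theta_j$ gives
$$|\hat\theta_j-\theta_j|\,\|f_j\|\le CL^2\|(\widetilde T-\theta_j)f_j\| .$$
With (D.1), this proves the eigenvalue bound in (i).

The Riesz projector $Q_j$ of the circle satisfies
$$Q_jf_j-f_j=\frac1{2\pi i}\oint(z-\widetilde T)^{-1}(\widetilde T-\theta_j)f_j\,\frac{dz}{z-\theta_j},$$
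so $\|Q_jf_j-f_j\|\preceq\tau^{\gamma(\xi)}$. The map $(\mathcal A|_{\mathcal V})^{-1}Z$ sends eigenvectors of $\widetilde T$ to computed eigenfunctions. It equals $G$ on $W$, and by (B.4) its norm into $C(I)$ is $\preceq1$. Let $\hat\phi_j$ be the image of $\theta_j^{-1}Q_jf_j$. Since $G:L^2(I)\to C(I)$ is bounded, (C.3) completes the proof of (i).

### D.2 The Weyl law

*Step 1: An upper bound for $r$.* Let $d_l$ be the smallest worst-case error, in $C(I)$, with which a space of dimension less than $l$ approximates the unit ball of $H^\infty(D_s)$. The classical width theorem ([18]; also [19, Theorem 1.1] in one variable) states that
$$-\frac{\log d_l}{l}\to\frac{2\pi}{\operatorname{cap}} .$$
Here $\operatorname{cap}$ is the flux of the condenser potential $h/s$, namely $2\pi\varrho/s$.

Any space of dimension less than $r$ is orthogonal to some unit vector of $\mathcal V$. Proposition 2(a) therefore gives $\tau^s\preceq d_r$. Hence $\limsup r/L\le\varrho$.

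*Step 2: Wave packets.* Define
$$g_{x_0,\xi}(z)=(L/\pi)^{1/4}e^{iL\xi z-L(z-x_0)^2/2},\qquad \Lambda=\{(x_0,\xi):|x_0|<1,\ |\xi|<b(x_0)\}.$$
The region $\Lambda$ has area $2\pi\varrho$. By Plancherel's theorem, every operator $A$ on $W$ satisfies
$$\frac1L\operatorname{tr}A=\frac1{2\pi}\iint_{\mathbb R^2}\langle A\Pi g_{x_0,\xi},\Pi g_{x_0,\xi}\rangle\,dx_0\,d\xi . \tag{D.2}$$

Fix $(x_0,\xi)\in\Lambda$ and write $g=g_{x_0,\xi}$. Choose $0<\delta<\frac12$ such that $|\xi|/b(x)\le1-2\delta$ for $|x-x_0|\le\delta$. By Proposition 1(c), for a sufficiently small fixed $s$,
$$|\xi||y|+\tfrac12y^2-\tfrac12(x-x_0)^2\le(1-\delta)s\qquad(x+iy\in\partial D_s).$$
Indeed, the left side is negative where $|x-x_0|>\delta$. Proposition 2(b) now gives
$$\|g-\Pi g\|\preceq\tau^{\delta s},\qquad\|\Pi g\|\to1 . \tag{D.3}$$

Take $A=1$ in (D.2). The left side is $(r-2)/L$. By dominated convergence, the contribution of $\Lambda$ to the right side tends to $\varrho$. Step 1 therefore implies
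$$r/L\to\varrho,\qquad\iint_{\mathbb R^2\setminus\Lambda}\|\Pi g_{x_0,\xi}\|^2\,dx_0\,d\xi\to0 . \tag{D.4}$$

*Step 3: The spectrum of $\mathcal K$.* Let $(x_0,\xi)\in\Lambda$ with $\xi\ne0$. Choose $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $x_0$. Then $\tilde g=\chi g$ is exponentially close to $g$. The differential operator $B=1+(L\xi)^{-2}(\mathcal L-\sigma)$ satisfies
$$e^{-iL\xi x}Be^{iL\xi x}=\frac{2i}{L\xi}\,\partial_x+\frac{\partial_x^2+q-\sigma}{L^2\xi^2}.$$
Each derivative of the Gaussian costs a factor $L^{1/2}$, so $\|B^l\tilde g\|=O(L^{-l/2})$. The geometric sum gives
$$L^2G\tilde g=-\xi^{-2}\sum_{l=0}^4B^l\tilde g+L^2GB^5\tilde g .$$
Hence $\|(L^2G+\xi^{-2})g\|\to0$. By (D.3), also $\|(L^2\mathcal K+\xi^{-2})\Pi g\|\to0$.

For bounded continuous $\varphi$, the spectral theorem gives $\langle\varphi(L^2\mathcal K)\Pi g,\Pi g\rangle\to\varphi(-\xi^{-2})$. With (D.2) and (D.4), we obtain
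$$\frac1L\operatorname{tr}\varphi(L^2\mathcal K)\to\frac1{2\pi}\iint_\Lambda\varphi(-\xi^{-2})\,dx_0\,d\xi . \tag{D.5}$$

*Step 4: The computed spectrum.* Kahan's theorem [25] states that the eigenvalues of a Hermitian matrix $A$ and an arbitrary matrix $A'$ can be paired so that their squared distances sum to at most $2\|A-A'\|_F^2$. Apply it to $L^2(\mathcal K\oplus0)$ and $L^2\widetilde T$. By Proposition 3, the mean squared distance is $O(L^4/M^2)=o(1)$.

The numbers $L^2\hat\theta_j$ therefore have the limiting distribution in (D.5), and
$$L^{-1}\#\{j:|\hat\theta_j|\ge(\xi L)^{-2}\}\to n(\xi)\qquad(\xi>0).$$
Since $n$ is continuous and strictly increasing, $j/L\to n(\xi)$ implies $L^2|\hat\theta_j|\to\xi^{-2}$.

It remains to find the argument of $\hat\theta_j$. The operator $G$ has finitely many positive eigenvalues, and by min–max $\mathcal K$ has no more. Since $\|\Pi G\Pi-G\|\to0$, the positive eigenvalues of $\mathcal K$ converge to those of $G$. So $\mathcal K$ has no eigenvalue in some fixed interval $(0,2c_0)$. By Proposition 3 and the Bauer–Fike theorem,
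$$|\hat\theta_j|\le c_0\quad\Longrightarrow\quad\operatorname{dist}\big(\hat\theta_j,(-\infty,0]\big)\le C/M . \tag{D.6}$$
As $1/M=o(L^{-2})$, we conclude that $L^2\hat\theta_j\to-\xi^{-2}$. Together with $\lambda_j\sim-(\pi j/2)^2$, this proves (ii).

### D.3 The missing eigenfunctions

Choose constants with $b(x_1)<b_1<\xi\le\omega_j/L$ for all small $\tau$. Then choose $0<\delta<1-x_1$ and $0<y_0<\min(\delta,\xi-b_1)$ such that
$$h(x+iy)\le b_1|y|\qquad(|x|\le x_1+\delta,\ |y|\le y_0).$$
For $u\in\mathcal V$ with $\|u\|\le1$, and for $|x_0|\le x_1$, consider
$$\int_Iu(t)\,e^{\pm i\omega_jt-L(t-x_0)^2/2}\,dt .$$
Replace $[x_0-\delta,x_0+\delta]$ by the other three sides of the rectangle of height $\pm y_0$. By Proposition 2(a), the integrand at a point $x+iy$ of the new contour is
$$\preceq\exp\Big(L\big[-(\xi-b_1)|y|+\tfrac12y^2-\tfrac12(x-x_0)^2\big]\Big)\le e^{-Ly_0^2/2}.$$

Multiply by $\sqrt{L/2\pi}$ and integrate over $|x_0|\le x_1$. The integrated Gaussian converges in $L^2$ to the indicator of $[-x_1,x_1]$. By (C.2), uniformly in $u$,
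$$\int_{-x_1}^{x_1}u\,\phi_j\to0,\qquad\int_{-x_1}^{x_1}\phi_j^2\to x_1 .$$
Taking $u$ to be the orthogonal projection of $\phi_j$ onto $\mathcal V$ gives $\|\phi_j-u\|^2\ge x_1-o(1)$. If $j\ge(\kappa+\epsilon)r$, the hypothesis holds for a small fixed $x_1$, by continuity of $b$. This proves (iii).

### D.4 The count of unstable modes

Decrease $c_0$ so that $\sigma<\sqrt3/(2c_0)$. Fix $j_0$ such that $|\theta_{j_0}|<c_0$ and $\lambda_j<0$ for all $j\ge j_0$. By (i), $\hat\lambda_j\to\lambda_j$ for $j\le j_0$, and so $|\hat\theta_j|\le c_0$ for $j\ge j_0$.

If $j\ge j_0$ and $|\hat\theta_j|\ge2C/M$, then (D.6) gives $|\arg(-\hat\theta_j)|\le\pi/6$. Hence $\Re\hat\lambda_j\le\sigma-\sqrt3/(2c_0)<0$. This proves (iv) with $c=1/(2C)$. ∎
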